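# Exact algorithms and a lower bound for the Undirected Rural Postman Problem on planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Undirected Rural Postman Problem is studied on planar graphs of size $n$ whose required edges form $p$ components and have $b$ vertices of odd degree. For polynomially bounded integer costs, a deterministic algorithm with running time $2^p n^{O(1)}$ is given. The fixed-parameter algorithm previously known for the parameter $p$ is randomized. For arbitrary costs and every $\delta\in(0,1/2)$, the problem is solved in time $O((1+\delta)^{p+b}n^{c})$ with $c=O(\delta^{-1}\log\delta^{-1})$. Under the Exponential Time Hypothesis, $c=\Omega(\delta^{-1})$ is necessary and time $2^{o(p)}n^{O(1)}$ is impossible, even with unit costs. The second algorithm also applies to the planar Steiner tree problem.

**Key words.** Rural Postman Problem – planar graphs – parameterized complexity – Pfaffians – separators – Exponential Time Hypothesis

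## 1. Introduction

This article examines how fast the *Undirected Rural Postman Problem* (RPP) can be solved exactly on a planar network. We are given a connected graph $G=(V,E)$, rational costs $c_e\ge 0$ and a non-empty set $R\subseteq E$ of required edges. A solution is a vector $x\in\mathbb Z_+^E$ of deadheadings such that $R$, together with $x_e$ copies of each edge $e$, is connected and Eulerian. The cost $\sum c_ex_e$ is to be minimized. We write $n=|V|+|E|$. The subgraph induced by $R$ has $p$ components, and $T$ is its set of odd-degree vertices. Put $b=|T|$ and $k=p+b$.

Street networks are planar or nearly so. Two of the three random families on which Ghiani and Laporte (2000) tested their branch-and-cut algorithm are generated on grids, and they found these harder than the unstructured family.

The RPP is polynomially solvable for fixed $p$, with a degree that grows with $p$ (Frederickson, 1979). Sorge *et al.* (2011) gave a fixed-parameter algorithm for the directed problem, parameterized by $p$ and the total imbalance. Sorge *et al.* (2012) drew attention to the old question of whether $p$ alone suffices. Gutin, Wahlström and Yeo (2017) obtained a randomized $2^pn^{O(1)}$ algorithm for polynomially bounded costs. The existence of a deterministic one is open (see van Bevern, Fluschnik and Tsidulko, 2020).

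Two related problems with $k$ terminals behave differently from each other on planar graphs. The Subset Traveling Salesman Problem can be solved in time $2^{O(\sqrt k\log k)}n^{O(1)}$ (Klein and Marx, 2014; Marx, Pilipczuk and Pilipczuk, 2018). For the Steiner tree problem, the latter authors give an $n^{O(\sqrt k)}$ algorithm for small weights. They also exclude time $2^{o(k)}n^{O(1)}$ under the Exponential Time Hypothesis (ETH).

We prove three results.

**Theorem 1.** *On planar graphs with integer costs at most $C$, where $C\ge1$, the RPP can be solved deterministically in time $2^p(nC)^{O(1)}$. For a graph given with an embedding in an orientable surface of genus $g$, the time is $4^g2^p(nC)^{O(1)}$.*

**Theorem 2.** *For every integer $s\ge2$, the RPP on planar graphs with arbitrary costs can be solved deterministically with*
$$f(s)\,2^{O(k\log s/s)}\,n^{O(s)}$$
*operations on numbers of polynomial length, where $f$ depends on $s$ only and $k=p+b$. The same holds for the planar Steiner tree problem with $k$ terminals.*

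**Theorem 3.** *Assume the ETH. There are constants $\gamma>0$ and $s_0$ such that for no integer $s\ge s_0$ can the RPP on planar graphs with unit costs be solved in time $O(2^{\gamma k/s}n^{\gamma s})$. In particular, it cannot be solved in time $2^{o(p)}n^{O(1)}$.*

Theorems 2 and 3 describe an unusual situation. Every base $1+\delta$ can be achieved for the parameter $k$, but under the ETH no single polynomial factor serves for all $\delta$. As $\delta\to0$, the best degree of that factor lies between $\Omega(\delta^{-1})$ and $O(\delta^{-1}\log\delta^{-1})$. Planarity is essential here, since on general graphs the RPP contains the Hamiltonian cycle problem with $k=|V|$. To our knowledge, Theorem 2 is also new for Steiner trees.

Sect. 2 gives two reformulations, each with a dominance relation. Theorems 1, 2 and 3 are proved in Sects. 3, 4 and 5. Sect. 6 states what remains open.

## 2. Dominance relations

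### 2.1. Connecting matchings

At each end of each required edge attach a new leaf, called a *port*. Immediately to its left and right, attach two more leaves to the same vertex, called its *guards*. The new edges have cost zero. A port belongs to the component of its required edge, so every component has an even number of ports.

A perfect matching of the ports is *connecting* if its pairs link the $p$ components into a connected multigraph. The cost of a pair is the distance between its ports. The order in which a tour serves the required edges defines a connecting matching that costs no more than the deadheadings of the tour. Conversely, shortest paths between the pairs of a connecting matching form a solution. The RPP therefore asks for a cheapest connecting matching.

We break ties in two stages. The first makes shortest paths unique. Let $\nu$ be the number of vertices, including the new leaves. Insert the edges one at a time, and give $e=uv$ the length
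$$\ell_e=\Lambda c_e+\eta_e,\qquad \eta_e\in\{1,\dots,\nu^2+1\}.$$
Choose $\eta_e$ so that $d(y,u)+\ell_e+d(v,y')\ne d(y,y')$ whenever these distances, taken in the graph built so far, are finite. At most $\nu^2$ values are excluded.

Uniqueness is preserved at each insertion. A path through $e$ cannot tie for shortest with a path avoiding $e$. Two shortest paths from the same vertex cannot use $e$ in opposite directions. If two shortest paths with the same ends use it in the same direction, they coincide by induction.

Take $\Lambda=n^{O(1)}$ larger than the total perturbation of any matching. Write $P_{ab}$ for the shortest path between leaves $a$ and $b$, and $\ell(ab)$ for its length.

Consider two such paths with four distinct ends. They are either disjoint or meet in a single subpath, possibly one vertex. In the second case their union is a tree with four leaves, and a thin neighbourhood of this tree is a disc. The paths *cross* if their ends alternate around the disc.

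The second stage penalizes crossings. For ports $a,b$, let $\chi(ab)$ be the number of shortest paths between two guards that cross $P_{ab}$. Define
$$w(ab)=\Lambda'\ell(ab)+\chi(ab),$$
where $\Lambda'=n^{O(1)}$ exceeds the number of ports times the largest value of $\chi$. For integer costs at most $C$, these weights are at most $Cn^{O(1)}$. A connecting matching of least weight $w$ is optimal for the RPP.

**Proposition 1.** *Let $a,b,c,d$ be ports such that $P_{ab}$ and $P_{cd}$ cross. Then*
$$w(ab)+w(cd)>\max\{w(ad)+w(bc),\;w(ac)+w(bd)\}.$$

*Proof.* By symmetry it suffices to treat the pairs $ad,bc$. Let $H=P_{ab}\cup P_{cd}$. The paths from $a$ to $d$ and from $b$ to $c$ in the tree $H$ have total length at most $\ell(ab)+\ell(cd)$. If $\ell(ad)+\ell(bc)<\ell(ab)+\ell(cd)$, the choice of $\Lambda'$ gives the claim. Otherwise those two paths are shortest, so $P_{ad}$ and $P_{bc}$ lie in $H$. It remains to compare the values of $\chi$.

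A path $Q$ between two guards has both ends outside $H$. Each component of $Q\cap H$ thus defines a chord of the disc around $H$. For each of the four port paths under consideration, the number of these chords separating its ends is 1 if $Q$ crosses it, and 0 otherwise.

The ports appear around the disc in the order $a,c,b,d$. A chord that separates some of them is of one of three kinds.

- It cuts off one port. It then separates one of $ab,cd$ and one of $ad,bc$.
- It separates $\{a,c\}$ from $\{b,d\}$. It then separates all four pairs.
- It separates $\{a,d\}$ from $\{b,c\}$. It then separates $ab$ and $cd$, but neither $ad$ nor $bc$.

Hence $\chi(ab)+\chi(cd)\ge\chi(ad)+\chi(bc)$. Now take the guard of $a$ on the side of $c$, and the guard of $d$ on the side of $b$. The path between them follows $P_{ad}$ and gives a chord of the third kind. The inequality is therefore strict. □

**Dominance Relation 1.** In a connecting matching of least weight $w$, no two paths cross.

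*Proof.* Suppose that two paths cross. The multigraph that the matching forms on the components is connected and has even degrees. Take an Euler tour of it, and name the four ports so that the tour goes from $a$ to $b$ and later from $c$ to $d$. Reverse the section between $b$ and $c$. This shows that replacing $ab,cd$ by $ac,bd$ gives a connecting matching. By Proposition 1, its weight is smaller. □

### 2.2. Connectors

In the second formulation each edge has two costs $c_e$ and $d_e$, with $0\le d_e\le2c_e$.

**Definition.** A *connector* is a connected subgraph whose edges are marked *odd* or *even*. An odd edge costs $c_e$ and an even edge costs $d_e$. For $D\subseteq X\subseteq V$, the connector has *type* $(X,D)$ if it contains $X$ and if $D$ is the set of vertices incident to an odd number of its odd edges.

For the RPP, put $d_e=0$ if $e\in R$ and $d_e=2c_e$ otherwise. Let $X$ consist of $T$ and one vertex from each component, so that $|X|\le k$. The vertices of $X$ are called *terminals*.

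A solution $x$ gives a connector of type $(X,T)$ of no greater cost: take $R$ and the support of $x$, and mark each edge by the parity of $x_e$. Conversely, a connector of this type gives a solution of equal cost: deadhead its odd edges once and its even non-required edges twice. The Steiner tree problem is the case $d=c$, $T=\emptyset$.

We may assume that the graph is simple and plane, that its degrees are at most three, and that the terminals are leaves. To arrange this, subdivide edges, attach pendant edges and split vertices into trees, giving each new edge $c_e=d_e=0$. The optimal value is unchanged and the size remains $O(n)$.

Next scale the costs to integer multiples of $4^{|E|}$. For the $i$-th edge, add $2^{2i-1}$ to $c_e$ and $2^{2i-2}$ to $d_e$. The costs are now positive and still satisfy $d_e\le2c_e$. Different marked edge sets have different costs. The cheapest connector $K^*$ of type $(X,T)$ is thus unique, and it is optimal for the original costs.

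The *sum* of several marked subgraphs is their union, in which an edge is odd if it is odd in an odd number of them. Since $d_e\le2c_e$, a sum costs no more than its terms together.

The next relation rests on the fact that doubled edges are bridges, which also underlies the spanning tree relation of Ghiani and Laporte (2000).

**Dominance Relation 2.** The cycles of $K^*$ are vertex-disjoint.

*Proof.* An even edge on a cycle could be deleted, so every cycle consists of odd edges. Terminals are leaves. Any other vertex has degree at most three, and is therefore incident to zero or two odd edges. □

## 3. A Pfaffian algorithm

Pfaffians give deterministic algorithms for constrained matching problems in planar graphs (Barahona and Pulleyblank, 1987). The complete graph on the ports is not planar, so optimal matchings could cancel in its Pfaffian. Gutin, Wahlström and Yeo (2017) avoid cancellation by random evaluation. We use Dominance Relation 1 instead.

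Number the ports so that those of each component are consecutive. For disjoint pairs $ab$ and $cd$, let $\iota(ab,cd)$ be 1 if they interleave in this numbering, and 0 otherwise. Let $\kappa(ab,cd)$ be 1 if their paths cross, and 0 otherwise. The sign $\operatorname{sgn}M$ of a matching in a Pfaffian is $-1$ raised to its number of interleaving pairs. The following is a form of the crossing orientations of Tesler (2000).

**Proposition 2.** *For a plane graph, one can compute in polynomial time signs $\varepsilon_{ab}\in\{\pm1\}$ such that $\operatorname{sgn}M\prod_{ab\in M}\varepsilon_{ab}=1$ for every perfect matching $M$ of the ports without crossing paths.*

*Proof.* Consider the following system modulo 2, with one equation for every two disjoint pairs and with unknowns $t(ab,u)$:
$$\kappa(ab,cd)+\iota(ab,cd)\equiv t(ab,c)+t(ab,d)+t(cd,a)+t(cd,b).\tag{1}$$

We first show that it has a solution. Draw each $P_{ab}$ as a curve $\gamma_{ab}$ close to the path. Choose a disc with the ports on its boundary in their numbered order, and draw a chord $\gamma'_{ab}$ for each pair. Put all curves in general position. The number of intersections of $\gamma_{ab}$ and $\gamma_{cd}$ has parity $\kappa(ab,cd)$. For $\gamma'_{ab}$ and $\gamma'_{cd}$ it has parity $\iota(ab,cd)$.

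Let $t(ab,u)$ be the winding number of the closed curve $\gamma_{ab}\cup\gamma'_{ab}$ around the port $u$. This closed curve meets $\gamma_{cd}$ a number of times congruent to $t(ab,c)+t(ab,d)$. Likewise, $\gamma_{cd}\cup\gamma'_{cd}$ meets $\gamma'_{ab}$ a number of times congruent to $t(cd,a)+t(cd,b)$. Adding the two congruences gives (1).

Now find any solution of (1) by Gaussian elimination, and set
$$\varepsilon_{ab}=(-1)^{\sum_{u\ne a,b}t(ab,u)}.$$
Summing (1) over all choices of two pairs of $M$ proves the claim. □

The algorithm is as follows.

**Step 1** (Weights and signs). Compute $w$ and $\varepsilon$. Form the skew-symmetric matrix with entries $\varepsilon_{ab}z^{w(ab)}$ for $a<b$, where $z$ is an indeterminate.

**Step 2** (Pfaffians). For each $I\subseteq\{1,\dots,p\}$, compute the Pfaffian $Z_I(z)$ of the submatrix indexed by the ports of the components in $I$. Put $Z_\emptyset=1$.

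**Step 3** (Connectivity). For the sets $I$ containing 1, in order of increasing size, compute
$$Y_I=Z_I-\sum_{J:\;1\in J\subsetneq I}Y_J\,Z_{I\setminus J}.\tag{2}$$

**Step 4** (Solution). Let $w^*$ be the least exponent occurring in $Y=Y_{\{1,\dots,p\}}$. Consider the pairs $ab$ in turn. Set the entries of $ab$ to zero and repeat Steps 2 and 3. Restore them if the coefficient of $z^{w^*}$ has become zero. Output the remaining pairs.

*Proof of Theorem 1.* Let $M$ and $M'$ be perfect matchings on two disjoint sets of components. Between the ends of any pair of $M$ there is an even number of ports of $M'$, because each component occupies a block of even length. Hence $\operatorname{sgn}(M\cup M')=\operatorname{sgn}M\operatorname{sgn}M'$.

Group the terms of $Z_I$ according to the set $J$ of components linked to component 1. By induction, (2) makes $Y_I$ the sum of the terms of $Z_I$ whose matchings connect $I$.

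By Dominance Relation 1 and Proposition 2, every connecting matching of least weight contributes $+1$ to the corresponding coefficient of $Y$. Thus $w^*$ is the least weight. Throughout Step 4, the coefficient of $z^{w^*}$ counts the least-weight connecting matchings that use only remaining pairs. The output is therefore such a matching.

All polynomials have degree at most $Cn^{O(1)}$ and coefficients with polynomially many bits. Each Pfaffian is obtained by evaluation and interpolation. For each size of $I$, the sums in (2) form one subset convolution, which takes $2^pp^{O(1)}$ ring operations (Björklund *et al.*, 2007). This proves the planar case.

For genus $g$ we use the device of Galluccio and Loebl (1999) and Tesler (2000). Sect. 2.1 involves only neighbourhoods of trees, so it remains valid. Represent the punctured surface as a disc with $g$ pairs of bands, drawn in the plane so that the two bands of each pair pass over one another once. Let $\alpha_i(ab)$ and $\beta_i(ab)$ count the passages of $P_{ab}$ through the two bands of pair $i$.

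For this plane drawing, (1) holds with
$$\sum_i\big(\alpha_i(ab)\beta_i(cd)+\alpha_i(cd)\beta_i(ab)\big)$$
added to its left side. Define $\varepsilon_{ab}$ as before and multiply it by $(-1)^{\sum_i\alpha_i(ab)\beta_i(ab)}$. A matching $M$ without crossing paths then has total sign $(-1)^{\sum_i\alpha_i(M)\beta_i(M)}$, where $\alpha_i(M)$ and $\beta_i(M)$ are sums over its pairs.

For all $u,v\in\{0,1\}^g$, run Steps 2 and 3 with the entry of $ab$ multiplied by $(-1)^{u\cdot\alpha(ab)+v\cdot\beta(ab)}$. Combine the $4^g$ results with coefficients $2^{-g}(-1)^{u\cdot v}$. Since
$$2^{-g}\sum_{u,v}(-1)^{u\cdot v+u\cdot\alpha+v\cdot\beta}=(-1)^{\alpha\cdot\beta},$$
every connecting matching of least weight again contributes $+1$. □

**Corollary 1.** *On planar graphs with arbitrary costs, for $0<\epsilon\le1$, the deadheading cost can be approximated within a factor $1+\epsilon$ in deterministic time $2^p(n/\epsilon)^{O(1)}$, apart from polynomial preprocessing.*

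*Proof.* Let $z^*$ be the optimum. Take a minimum $T$-join and two copies of a minimum spanning tree for the distances between components. This is a solution, and its cost $U$ satisfies $z^*\le U\le3z^*$. Suppose $U>0$. Put $\theta=\epsilon U/(6|E|)$ and apply Theorem 1 to the costs $\lceil\min\{c_e,3U\}/\theta\rceil$.

Some optimal solution has $x\le2$. Under the capped costs $\min\{c_e,3U\}$, the output therefore costs at most $z^*+2|E|\theta\le(1+\epsilon)z^*<3U$. It thus uses no capped edge. □

## 4. A separator algorithm

We cut $K^*$ into $O(s^2)$ pieces, each determined by about $k/s^2$ terminals and a bounded number of edges. Guessing all the pieces would be too expensive. Planarity allows us to guess only $O(s)$ of them along any branch of a recursion.

The first tool is a dynamic program in the manner of Dreyfus and Wagner (1971).

**Proposition 3.** *Suppose that some connector $K$ of type $(X_0,D_0)$ has vertex-disjoint cycles. Given only the type, one can find a connector of that type costing no more than $K$, in time $2^{O(|X_0|)}n^{O(1)}$.*

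*Proof.* Keep a table indexed by the types $(X',D')$ with $|X'\setminus X_0|\le7$. It stores the cheapest connector found so far for each type. Initialize it with the single vertices and the single marked edges. In each round, form the sum of every two stored connectors that share a vertex, and use it to update the entries of all its types. Perform $O(n)$ rounds.

Root a spanning tree of $K$. Let $K_v$ be the subgraph of $K$ induced by $v$ and its descendants. At most one non-tree edge leaves $K_v$, since the fundamental cycle of any such edge contains $v$.

Build $K_v$ from $v$ as follows. For each child $u$, add the edge $vu$ and then $K_u$, unless $K_u$ is a single vertex. Finally add any remaining edge of $K_v$. In each intermediate graph, at most seven vertices are incident to edges of $K$ outside that graph. They are $v$, its children, and one further vertex in each $K_u$.

Give each intermediate graph the type consisting of these vertices, its vertices in $X_0$, and its parities. The two terms of each addition share a vertex that belongs to both of their types. By induction on the additions, the table acquires a connector of each of these types that costs no more than the corresponding graph. The last type is $(X_0,D_0)$. □

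Put $h=\lceil k/s^2\rceil$.

**Proposition 4.** *The vertices of $K^*$ can be partitioned into at most $7s^2+1$ sets, each of which induces a connected subgraph of $K^*$, contains at most $3h$ terminals, and is left by at most six edges of $K^*$.*

*Proof.* Root a spanning tree of $K^*$. Working upwards, cut the edge above a vertex as soon as its current part contains at least $h$ terminals. This makes at most $s^2$ cuts, and each part has at most $3h$ terminals.

The smallest subtree containing the cut edges has at most $2s^2$ vertices of degree three. Cut all tree edges at these vertices as well. There are now at most $7s^2$ cut edges. Each part is either one of these vertices or meets the subtree in at most a path. It is therefore incident to at most three cut edges.

If a non-tree edge leaves a part, its fundamental cycle contains one of those cut edges. The fundamental cycles are disjoint by Dominance Relation 2, so at most three non-tree edges leave the part. □

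Call the induced subgraphs *pieces*, and call the edges between them *links*.

A *specification* consists of a set $S$ of at most $3h$ terminals and at most six marked edges, each with a designated inner end. It defines a type $(X_0,D_0)$. The set $X_0$ consists of $S$ and the inner ends. The set $D_0$ is the sum modulo 2 of $T\cap S$ and the inner ends of the odd edges.

Run the procedure of Proposition 3 on every specification, discarding those for which it finds nothing. This gives a family $\mathcal O$ of connectors. The number of specifications, and the time taken, are at most
$$N=2^{O(k\log s/s^2)}n^{O(1)}.\tag{3}$$

Every piece belongs to $\mathcal O$. Indeed, its terminals and links form a specification. If a cheaper connector of that type existed, its sum with the other pieces and all the links would be a connector of type $(X,T)$ cheaper than $K^*$. So the piece is the unique cheapest connector of its type, and Proposition 3 returns it.

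The next statement is a variant of the Voronoi separators of Marx and Pilipczuk (2022). It uses the theorem of Lipton and Tarjan (1979): the nodes of a planar graph with $m$ nodes and non-negative weights can be partitioned into sets $A,B,S$ such that $|S|=O(\sqrt m)$, no edge joins $A$ to $B$, and each of $A$ and $B$ has at most two thirds of the total weight.

**Proposition 5.** *For each $m\ge1$, one can list in time $(Nn)^{O(\sqrt m)}$ a collection of two-colourings of $V$ with the following property. For any $m$ vertex-disjoint members of $\mathcal O$, there are a listed colouring and $O(\sqrt m)$ exceptional members such that:*

*a) every other member is monochromatic;*

*b) no edge joins two of these other members that have different colours;*

*c) each colour occurs on at most $2m/3$ of them.*

*Proof.* Extend $G$ to a plane triangulation $G^+$, and give its edges distinct powers of two as lengths. Fix a rooted spanning tree of each member of $\mathcal O$.

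Given $m$ disjoint members, take their trees, and add the shortest path from every other vertex to their union. This gives a spanning forest $F$ with $m$ rooted trees. The path in $F$ from a vertex $v$ to its root is determined by $v$, the member it reaches, and the vertex where it enters that member.

Let $\Delta$ be the graph on the faces of $G^+$ formed by the duals of the edges outside $F$. It is planar and connected, and its degrees are at most three. By Euler's formula it has $m-2$ more edges than nodes. For each member, place a unit weight on a face incident to it. No face receives more than three units.

Repeatedly merge a node of weight zero and degree at most two into a neighbour. Degrees do not increase, and the difference between the numbers of edges and nodes is unchanged. At the end, every node of weight zero has degree three. Since at most $m$ nodes have positive weight, $O(m)$ nodes remain.

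Apply the separator theorem to this graph. Colour the faces represented by $A$ black and all other faces white. Let $W$ be the set of edges of $G^+$ between faces of different colours. It has even degree at every vertex, and $W\setminus F$ has $O(\sqrt m)$ edges.

A subset of a forest is determined by the parities of its degrees. Hence $W\cap F$ is the sum modulo 2 of the paths in $F$ from the ends of the edges of $W\setminus F$ to their roots. So $W$ is one of $(Nn)^{O(\sqrt m)}$ sets that can be listed without knowing the members. It determines the face colouring up to an exchange of colours. Give each vertex the colour of a fixed incident face.

Call a member exceptional if its tree contains an end of an edge of $W\setminus F$, or if its weight lies in $S$. There are $O(\sqrt m)$ such members. No vertex of any other member is incident to $W$, so all faces at such a vertex have the same colour. Adjacent vertices share a face, which gives a) and b). The weight of a non-exceptional member lies in $A$ if the member is black and in $B$ if it is white, which gives c). □

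A *pattern* is a connected loopless multigraph with at most $7s^2+1$ nodes and degrees at most six. An *assignment* gives each pattern edge a marked edge of $G$, whose two ends are allotted to its two nodes. It also gives each node a set of at most $3h$ terminals, so that these sets partition $X$. Each node thus receives a specification.

The sum of the corresponding members of $\mathcal O$ and of the marked edges is connected and has type $(X,T)$. Its cost is at most the total cost of its terms, which we call the *value* of the assignment.

A subproblem consists of a set $A$ of nodes, the set $U$ of terminals to be distributed among them, and fixed marked edges for all pattern edges leaving $A$. For each pattern, the following recursion is started with all the nodes and $U=X$.

**Step 1** (Termination test). If $A$ is empty, return 0 when $U$ is empty and $\infty$ otherwise.

**Step 2** (Separator). Enumerate the partitions of $A$ into $A_0,A_1,A_2$ such that $|A_0|$ is within the bound of Proposition 5 for $m=|A|$, both $|A_1|$ and $|A_2|$ are at most $2m/3$, and no pattern edge joins $A_1$ to $A_2$. Enumerate specifications for the nodes of $A_0$ that use disjoint subsets of $U$ and are consistent with each other and with the fixed edges.

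**Step 3** (Branching). For every colouring listed in Proposition 5, split the remaining terminals of $U$ by colour, and solve the two subproblems on $A_1$ and $A_2$.

**Step 4** (Selection). To the two values, add the costs of the connectors of $A_0$ and of the newly fixed edges. Return the best combination.

*Proof of Theorem 2.* Every finite result comes from an assignment, and so yields a feasible connector of no greater cost.

Now take the pattern formed by the pieces and links of $K^*$. The pieces are vertex-disjoint members of $\mathcal O$, and each terminal lies in its piece. Apply Proposition 5 to the pieces of any subproblem that agrees with $K^*$. It shows that some branch chooses the correct specifications for $A_0$ and splits the remaining nodes and terminals correctly. By induction, the value returned is at most the cost of $K^*$.

A subproblem with $m$ nodes has at most $3^m(Nn)^{O(\sqrt m)}$ branches. The size $m$ shrinks by a factor $2/3$ at each level, starting from $O(s^2)$. The number of patterns depends only on $s$. The total time is therefore $f(s)(Nn)^{O(s)}$, and (3) gives the bound. The argument holds for any costs with $0\le d_e\le2c_e$, so it covers Steiner trees. □

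## 5. Lower bound

The reduction needs a planar gadget that enforces an arbitrary relation on $r$ bits with only $O(r)$ required components. Its size may be exponential in $r$. This general plan is that of Marx, Pilipczuk and Pilipczuk (2018). Paths whose position records their earlier choices were used by Karpov, Pilipczuk and Zych-Pawlewicz (2019).

Tours present a further difficulty, because two crossing routes can exchange their tails without changing their total cost. In our construction, a path that records its choices pays a cost quadratic in them. We cancel this cost with a second path.

### 5.1. Rows and cells

Let $w_1,\dots,w_q$ and $K_1,\dots,K_q$ be positive integers such that
$$w_i>\sum_{j<i}w_j,\qquad K_i>\sum_{j>i}K_j.\tag{4}$$

The associated *row* is the plane graph on the integer points $(u,y)$ with $0\le y\le u\le\sum w_i$. Its edges join $(u,y)$ to $(u+1,y)$ and to $(u+1,y+1)$. The *source* is $(0,0)$. A *sink* on the right is joined to all vertices of the last column. A *route* is a path from source to sink that always moves to the right.

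*Checkpoint* $i$ is column $w_1+\dots+w_i$. Its *lower half* consists of the vertices of height $y<w_i$, which have weight $K_iy$. Its *upper half* consists of the others, which have weight $-K_i(y-w_i)$. All remaining vertices have weight zero.

Let $y_i$ be the height of a route at checkpoint $i$, with $y_0=0$. The route *reads* $a_i=1$ if it uses the upper half there, and $a_i=0$ otherwise. Put
$$\sigma_i=1-2a_i,\qquad e_i=y_i-y_{i-1}-a_iw_i.$$
The route is *exact* if all $e_i$ are zero. By (4), every string $a$ is read by an exact route, and the final height $\sum a_iw_i$ of that route determines $a$.

**Proposition 6.** *Let $Q(a)=\sum_iK_i\sigma_i\sum_{j<i}a_jw_j$. A route reading $a$ has weight $Q(a)$ if it is exact, and at least $Q(a)+1$ otherwise.*

*Proof.* Since $0\le y_i-y_{i-1}\le w_i$, we have $\sigma_ie_i=|e_i|$. The weight at checkpoint $i$ is therefore $K_i\sigma_iy_{i-1}+K_i|e_i|$. Substituting $y_{i-1}=\sum_{j<i}(a_jw_j+e_j)$, the total weight is
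$$Q(a)+\sum_j\Big(K_j|e_j|+e_j\sum_{i>j}K_i\sigma_i\Big).$$
By (4), the $j$-th term of the sum is at least $|e_j|$. □

A *cell* for a relation $\mathcal R\subseteq\{0,1\}^r$ consists of two rows, one above the other.

- The top row has $r$ checkpoints, with $w_j=4^j$ and $K_j=4^{r-j}$.
- The bottom row has $2r$ checkpoints, with $w_i=2^{i+1}$ and $K_i=2^{2r-i}$.

We modify the weights of the top row in two ways. First, add 1 to each vertex of the last column whose height is not $\sum a_j4^j$ for some $a\in\mathcal R$. Second, subtract $\psi_j(0)$ on the lower half of checkpoint $j$ and $\psi_j(1)$ on its upper half, where
$$\psi_j(a_j)=4^{r-j}\sigma_j\Big(2\sum_{i<j}4^i-a_j4^j\Big).$$

**Proposition 7.** *Suppose that the top route reads $a$ and the bottom route reads $(a_1,1-a_1,\dots,a_r,1-a_r)$. Their total weight is non-negative. It is zero if and only if both are exact and $a\in\mathcal R$.*

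*Proof.* Put $A_j=\sum_{i<j}a_i4^i$ and $B_j=2\sum_{i<j}4^i-A_j$. In the top row, checkpoint $j$ contributes $4^{r-j}\sigma_jA_j$ to $Q$.

In the bottom row, an exact route has height $B_j$ after checkpoint $2j-2$. Checkpoints $2j-1$ and $2j$ thus contribute
$$2\cdot4^{r-j}\sigma_jB_j-4^{r-j}\sigma_j(B_j+a_j4^j)=4^{r-j}\sigma_j(B_j-a_j4^j).$$

The terms in $A_j$ cancel, and the contributions of the two rows add up to $\psi_j(a_j)$. This amount has been subtracted. Proposition 6 and the penalty in the last column complete the proof. □

### 5.2. The reduction

*Proof of Theorem 3.* Under the ETH, there is $\lambda>0$ such that 3-colourability of graphs with $\nu$ vertices and maximum degree four cannot be decided in time $O(2^{\lambda\nu})$. This follows from Impagliazzo, Paturi and Zane (2001) and the degree reduction of Garey, Johnson and Stockmeyer (1976). Fix $s\ge2$, and take such a graph with $\nu\ge s$.

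*A grid of relations.* Divide the vertices into groups $V_1,\dots,V_s$ of size at most $\lceil\nu/s\rceil$. Take an $s\times s$ grid of cells, and join neighbouring cells by $\beta=10\lceil\nu/s\rceil$ parallel wires, each carrying one bit.

The horizontal wires in line $i$ encode a colouring of $V_i$. The vertical wires in column $j$ encode a colouring of $V_j$ and its neighbours. The relation of cell $(i,j)$ requires three things:

- opposite sides of the cell carry the same string;
- the two colourings agree on their common vertices;
- every edge with an end in $V_j$ is properly coloured.

All relations can be satisfied simultaneously if and only if the graph is 3-colourable.

*Targets.* Build each cell as in Sect. 5.1, numbering its $r\le4\beta$ wires in their cyclic order. A *target* is the union of two halves of checkpoints. For the $j$-th wire of a cell, we use the following targets:

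1. the lower half of top checkpoint $j$, with the upper half of bottom checkpoint $2j-1$;
2. the lower halves of bottom checkpoints $2j-1$ and $2j$;
3. the upper half of top checkpoint $j$, with the corresponding half in the cell at the other end of the wire.

Join the vertices of each target by a tree, consisting of a vertical path in each half and one edge between the halves. These edges run between the two rows, below the bottom row, and along the wire, respectively. The drawing is plane and the trees are disjoint. The number of targets is $\tau\le10s^2\beta$.

Choose one route in each row. The routes visit every target exactly once if and only if the hypothesis of Proposition 7 holds in each cell and the two ends of each wire read complementary bits. We account for this complementation in the relation at one end of each wire.

Add a constant $\Gamma$ to the weight of every target vertex, where $\Gamma$ exceeds the sum of the absolute values of all previous weights. Routes that visit all targets, and visit some target twice, then weigh more than $\tau\Gamma$. By Proposition 7, routes of total weight at most $\tau\Gamma$ that visit every target exist if and only if the graph is 3-colourable.

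*The RPP instance.* Let $L$ be the total number of edges in one route per row, and let $\omega$ be the largest absolute vertex weight. Put
$$M=10\big((L+1)\omega+\tau\Gamma\big),\qquad B=LM+\tau\Gamma.$$
Replace each row edge by a non-required path of unit edges, of length $M$ plus the weight of its right end. Choose a middle vertex on each of these paths.

Place a new vertex in each face, and join it to the middle vertices, sources and sinks on the boundary of that face. The new edges form a connected graph, because the target trees contain no cycle. Keep a spanning tree of this graph, called the *backbone*. It is disjoint from the targets.

Double every target edge. Keep each backbone edge once or twice, so that the vertices of odd degree in the backbone are exactly the sources and sinks. Replace all these edges by required paths of $B+1$ unit edges. The resulting graph is planar, with $p=\tau+1$ and $b=4s^2$.

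Routes that visit all targets and weigh at most $\tau\Gamma$ give a solution of cost at most $B$.

Conversely, let $x$ be a solution of cost at most $B$. It is even on every required path, since otherwise it would be odd along the whole path and too expensive. Its odd edges therefore consist of entire row edges, and they contain a path from source to sink in each row.

More than $L$ row edges would cost at least $(L+1)(M-\omega)>B$. Hence the odd edges form exactly one route per row, and at most $L\omega+\tau\Gamma\le M/10$ is left for other deadheadings. A target missed by the routes could be connected only by deadheading from it to a middle vertex, which costs more than this. So the routes visit every target, and their weight is at most $\tau\Gamma$.

*Size.* We have $k=O(s^2\beta)=O(s\nu)$. Both $n$ and the time of the construction are at most $s^{O(1)}2^{O(\nu/s)}$, with absolute implied constants. An algorithm with running time $O(2^{\gamma k/s}n^{\gamma s})$ would therefore decide 3-colourability in time $O(2^{O(\gamma+1/s)\nu})$. This contradicts the choice of $\lambda$ when $\gamma$ is small and $s$ is large.

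Finally, an algorithm with running time $2^{o(p)}n^{O(1)}$ would meet the excluded bound for every sufficiently large fixed $s$. □

## 6. Conclusions

For polynomially bounded integer costs, the RPP is deterministically fixed-parameter tractable in the number of required components on planar graphs and on embedded graphs of bounded orientable genus. Under the ETH, the dependence $2^{\Theta(p)}$ cannot be improved. With the parameter $p+b$, planar instances with arbitrary costs admit every exponential base above 1. Under the ETH, the degree of the accompanying polynomial is determined up to a logarithmic factor.

Three questions remain. Theorem 1 does not settle deterministic fixed-parameter tractability on general graphs. It also does not give an exact fixed-parameter algorithm in $p$ alone when the costs are exponentially large. Finally, we do not know whether $b$ can be removed from Theorem 2. The algorithms have not been implemented, and no claim is made about their practical speed.
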